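# Nash Welfare Is the Threshold of Learnability in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax Nash regret of contextual bandits, where the agents served in different rounds have different arms and different optimal values. For linear, sub-Poisson rewards in dimension $d$, it equals $(1+o(1))\frac{\ln d}{e\ln T}$ as the horizon $T$ grows. This is exponentially slower than the $T^{-1/2}$ rate known for identical agents. Among the $p$-mean welfare functions, Nash welfare ($p=0$) is the exact threshold of learnability. The minimax regret is $\widetilde\Theta(T^{-\min\{p,1/2\}})$ for $0<p\le1$, and it converges to an explicit positive constant for $p<0$.

One algorithm, which does not know $p$, attains all these bounds. Its Nash guarantee is also optimal, up to logarithmic factors, for every individual profile of optimal values. Finally, we extend the guarantees to general reward classes through a regression oracle. For classes of size $N$ and $\nu$-sub-Poisson rewards, we show under mild growth conditions that the minimax Nash regret is $(1+o(1))\lambda^\lambda/(\lambda+1)^{\lambda+1}$, where $T=\nu d^{1+\lambda}\ln N$.

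## 1 Introduction

A bandit algorithm that serves one agent per round decides who bears the cost of exploration. Nash regret, introduced by Barman, Khan, Maiti and Sawarni [BKMS23], accounts for this by evaluating the geometric mean of the agents' expected rewards. Sawarni, Pal and Barman [SPB23] developed the notion for linear bandits, and Sarkar, Pandey and Ray Chowdhury [SPR26] obtained the optimal dependence on the dimension. In these works fairness is essentially free: Nash regret decays as $T^{-1/2}$, as average regret does.

However, these works assume that the agents are identical. In their motivating example of a drug trial, every patient has the same best treatment and the same prospect under it. Fairness matters most when this assumption fails. An algorithm can then serve most patients well while neglecting those whose prospects are poor. Extending Nash regret to contextual bandits, which model such differences, was left open in [SPB23].

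The current work resolves this problem. Agent $t$ arrives with her own set of arms and has her own optimal value $\mu_t$. The benchmark is the optimal Nash welfare $(\prod_t\mu_t)^{1/T}$. Nash welfare is scale invariant, so halving the value of a poor agent (one with small $\mu_t$) costs as much as halving that of a rich one. Yet a poor agent's rewards carry much less information. We determine the cost of this mismatch.

### 1.1 Our Contributions and Techniques

Consider linear, $\nu$-sub-Poisson rewards with at most $K$ arms per agent, and write $k=\min\{d,\ln K\}$. Our main result (Theorem 3) gives the minimax regret for every $p$-mean welfare function.

| Welfare function | Minimax regret |
|---|---|
| $1/2\le p\le1$ | $\widetilde\Theta\big(\sqrt{\nu dk/T}\big)$ |
| $0<p<1/2$ | $\widetilde\Theta\big((\nu dk/T)^p\big)$ |
| $p=0$ (Nash) | $(1+o(1))\ln d/(e\ln T)$ |
| $p<0$ | $\Gamma_p(d)+o(1)$, for an explicit $\Gamma_p(d)>0$ |

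Hence, fairness is free exactly down to $p=1/2$, and it is learnable exactly down to $p=0$. With identical agents, by contrast, every fixed $p$ admits regret $\widetilde O(T^{-1/2})$ [SPR26].

The upper bounds follow from one statement that mentions no welfare function (Theorem 1). The expected rewards $v_t$ of our algorithm satisfy
$$v_t\ge(1-o(1))\frac{\mu_t}{d}\ \text{ for every }t,\qquad \sum_t(\sqrt{\mu_t}-\sqrt{v_t})^2=\widetilde O(\nu dk).$$
The share $1/d$ is optimal, and the second bound is optimal up to logarithmic factors.

The logarithmic rate arises when some agents have very small optimal values. Theorem 2 covers all other populations too, by giving nearly matching bounds for every profile $(\mu_t)_t$. In particular, the $T^{-1/2}$ rate is recovered when the harmonic mean of the $\mu_t$ is bounded below.

Section 4 treats general reward classes, including the standard contextual bandit with $d$ arms. There we determine the minimax Nash regret with its leading constant, even when the horizon is only polynomial in $d$ (Theorem 5).

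Our linear algorithm has levels, each of which estimates the *square root* of an agent's value to a fixed accuracy. Each level supplies the variance bounds used by the next. If an agent's value is too small to be resolved, she is served from an optimal design. That design gives her a $1/d$ share whatever the scale of her rewards.

### 1.2 Other Related Work

The idea of protecting agents with a distribution that exploits non-negativity is due to [SPB23], who use the John ellipsoid. The $p$-mean regret was introduced in [KJBT25], and its minimax rate for multi-armed bandits is studied in [SDR26]. The work [ZVL24] considers Nash welfare across a fixed set of agents who all receive a reward in every round.

We use several known tools. Levels with separate data come from [Aue02, CLRS11]. Weighting observations by both variance and uncertainty comes from [ZG22]. Section 4 follows the oracle approach of [FR20], with the log-determinant barrier of [FGMZ20] and the tempered posterior of [Zha06]. The lower bounds use standard change-of-measure arguments.

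The closest guarantees for contextual problems are first-order bounds [FK21, WCSDJ22], which scale with the total optimal reward or loss, and uniform-PAC bounds [HZG21], which count large additive errors. Neither controls the relative losses of poor agents in a mixed population.

*Alternative Regret Formulations.* With random contexts, one could average over the context before taking the geometric mean. This makes the agents identical again, and it does not penalize giving zero reward to a rare type of agent beyond the effect on the average. We therefore evaluate each agent given her context.

## 2 Problem Formulation and Preliminaries

Write $\|x\|_V=\sqrt{x^\top Vx}$ and $L=\ln(dT)$, where $d,T\ge2$. The letter $C$ denotes universal constants. The notation $\widetilde O,\widetilde\Theta$ hides powers of $L$ and constants that depend on $p$.

An instance consists of an unknown vector $\theta^*\in\mathbb R^d$ and compact arm sets $\mathcal X_1,\dots,\mathcal X_T\subset\mathbb R^d$, all fixed before play. Each set has at most $K$ arms, where $d\le K\le\infty$. Every arm satisfies $0\le\langle x,\theta^*\rangle\le1$, and we normalize $\|x\|_2,\|\theta^*\|_2\le d$.

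In round $t$, the algorithm sees $\mathcal X_t$, pulls $x_t\in\mathcal X_t$, and observes an independently drawn reward $r_t\ge0$ with mean $\langle x_t,\theta^*\rangle$. Define
$$\mu_t=\max_{x\in\mathcal X_t}\langle x,\theta^*\rangle,\qquad v_t=\mathbb E\langle x_t,\theta^*\rangle,\qquad e_t=\sqrt{\mu_t}-\sqrt{v_t}.$$
We assume $\mu_t>0$ and call $\mu=(\mu_t)_t$ the *profile* of the instance. We write $u_t$ for the expected reward of round $t$ given the earlier rounds, so that $v_t=\mathbb Eu_t$.

For $p\le1$, let $W_p(v)=(\frac1T\sum_tv_t^p)^{1/p}$, with $W_0$ the geometric mean. These functions are concave and nondecreasing. The $p$-mean regret is
$$\mathrm R_p=W_p(\mu)-W_p(v),$$
and $\mathrm R_p^*$ denotes its minimax value. The Nash regret is $\mathrm R_0$. When all the arm sets coincide, this is the definition in [SPB23].

We also use the scale-free logarithmic regret $\mathrm{LR}=\sum_t\ln(\mu_t/v_t)$, which satisfies
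$$\mathrm R_0=W_0(\mu)\big(1-e^{-\mathrm{LR}/T}\big).\tag{1}$$
For $0<p\le1$ we have
$$\mathrm R_p\le\frac2p\Big(\frac1T\sum_te_t\Big)^{\min\{2p,1\}}.\tag{2}$$
Indeed, $\mu_t^p-v_t^p$ is at most $2e_t$ for $p\ge1/2$, and at most $e_t^{2p}$ for $p\le1/2$. Inequality (2) follows from Jensen's inequality and the fact that $z^{1/p}$ is $(1/p)$-Lipschitz on $[0,1]$.

### 2.1 Sub-Poisson Rewards

As in [SPB23], a reward $r$ with mean $m$ is assumed to be $\nu$-sub-Poisson, for a known $\nu\ge1$:
$$\mathbb Ee^{\zeta r}\le\exp\big(m(e^{\nu\zeta}-1)/\nu\big)\quad\text{for all }\zeta\in\mathbb R.\tag{3}$$
This includes all rewards in $[0,\nu]$. Since $e^z-1-z\le z^2$ for $|z|\le1$, we have
$$\mathbb Ee^{\zeta(r-m)}\le e^{\nu m\zeta^2}\quad\text{whenever }|\nu\zeta|\le1.\tag{4}$$
Our lower bounds use the rewards $\nu\cdot\mathrm{Poisson}(m/\nu)$, which satisfy (3) with equality. The KL divergence of this law with mean $m$ from the one with mean $m'$ is at most $(m-m')^2/(\nu m')$.

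### 2.2 Optimal Design

For a distribution $\pi$ on $\mathcal X$, let $U(\pi)=\mathbb E_\pi xx^\top$. Inverses and determinants are taken on the span of $\mathcal X$.

**Lemma 1** (Kiefer–Wolfowitz [KW60]). *Every compact $\mathcal X\subset\mathbb R^d$ has a finitely supported distribution $\pi$, called its optimal design, with $\|x\|^2_{U(\pi)^{-1}}\le d$ for all $x\in\mathcal X$.*

**Lemma 2.** *Suppose $\|x\|^2_{U(\pi)^{-1}}\le c$ on $\mathcal X$. If a linear function $f$ is non-negative on $\mathcal X$ and has maximum $\mu$, then $\mathbb E_\pi f\ge\mu/c$.*

*Proof.* By Cauchy–Schwarz, $\mu^2\le c\,\mathbb E_\pi f^2\le c\mu\,\mathbb E_\pi f$. ∎

## 3 Our Algorithm LevelNash and Main Results

Set
$$J=\lceil\log_4T\rceil,\quad \varepsilon_j=2^{-j},\quad \ell=\ln\big(2JT^2\min\{K,5^d\}\big),\quad \beta=6\sqrt{\nu\ell},\quad \xi=\frac1{2L}.$$

> **Algorithm 1: LevelNash**
>
> Initialize $V_j=d^{-2}I$ and $b_j=0$ for $j\le J$. Write $\widehat\theta_j=V_j^{-1}b_j$. For each agent $t$:
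>
> *Part I*
>
> 1. Set $\mathcal A=\mathcal X_t$, $a=1$ and $j=1$.
> 2. While $j\le J$ and $\beta\|x\|_{V_j^{-1}}\le\varepsilon_j\sqrt a$ for all $x\in\mathcal A$:
>    - Set $\eta=\varepsilon_j\sqrt a$ and $\gamma=\max_{x\in\mathcal A}\langle x,\widehat\theta_j\rangle$.
>    - Update $\mathcal A\leftarrow\{x\in\mathcal A:\langle x,\widehat\theta_j\rangle\ge\gamma-2\eta\}$.
>    - Update $a\leftarrow\max\{\gamma+\eta,\varepsilon_{j+1}^2\}$ and $j\leftarrow j+1$.
> 3. Let $y\in\mathcal A$ maximize $\|y\|_{V_j^{-1}}$. If $j=J+1$, take any $y\in\mathcal A$.
>
> *Part II*
>
> 4. If $\sqrt a<48\varepsilon_j$, then with probability $1-\xi$ pull an arm from the optimal design of $\mathcal X_t$ and end the round.
> 5. If the round has not ended, pull $y$. If $j\le J$, *record* the pull at level $j$: with $\sigma=\max\{a,\beta\|y\|_{V_j^{-1}}\}$, add $yy^\top/\sigma$ to $V_j$ and $r_ty/\sigma$ to $b_j$.

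We say that the agent *stops* at the final value of $j$. Note that $a\ge\varepsilon_j^2$ whenever she enters level $j$.

### 3.1 Part I: Elimination via Weighted Least Squares

Call level $j$ *accurate in round $t$* if, at the start of that round,
$$|\langle x,\widehat\theta_j-\theta^*\rangle|\le\beta\|x\|_{V_j^{-1}}\quad\text{for all }x\in\mathcal X_t.$$

**Lemma 3.** *Suppose that agent $t$ enters level $j$, and that levels $1,\dots,j-1$ are accurate in round $t$. Then $\mathcal A$ contains an optimal arm, $\mu_t\le a$, and*
$$\langle x,\theta^*\rangle\ge a-24\varepsilon_j\sqrt a\quad\text{for all }x\in\mathcal A.\tag{5}$$

*Proof.* The claim is immediate for $j=1$. Assume it at level $j$, and suppose that level $j$ is accurate and the agent passes it. Let $a'$ be the updated value of $a$.

All estimates on $\mathcal A$ are within $\eta$ of the truth. Hence an optimal arm survives, $\mu_t\le\gamma+\eta\le a'$, and every surviving arm has mean at least $\gamma-3\eta$.

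If $\sqrt{a'}\le24\varepsilon_{j+1}$, then (5) holds at level $j+1$ by non-negativity. This covers the case $a'=\varepsilon_{j+1}^2$. It also covers the case $a'<a/9$, since then $a-24\varepsilon_j\sqrt a\le\mu_t<a/9$, which gives $\sqrt a<27\varepsilon_j$ and $\sqrt{a'}<18\varepsilon_{j+1}$.

In the remaining case $a'=\gamma+\eta\ge a/9$. Every surviving arm then has mean at least $a'-4\eta\ge a'-24\varepsilon_{j+1}\sqrt{a'}$. ∎

**Lemma 4.** *With probability at least $1-1/T$, every level is accurate in every round.*

The proof appears in Appendix A. We do not use the multiplicative bound for ordinary least squares in [SPB23, Lemma 6]. Its proof applies $(1+\delta)^z\le1+\delta z$ to exponents $z$ that may be negative, where this inequality fails.

### 3.2 Part II: Protecting Agents via Optimal Design

**Lemma 5.** *In every execution, at most $10dL\beta^2/\varepsilon_j^2$ pulls are recorded at level $j$.*

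*Proof.* A recorded arm satisfies $\beta\|y\|_{V_j^{-1}}>\varepsilon_j\sqrt a\ge\varepsilon_j^2$. Therefore
$$\frac{\|y\|^2_{V_j^{-1}}}{\sigma}=\min\Big\{\frac{\|y\|^2_{V_j^{-1}}}{a},\frac{\|y\|_{V_j^{-1}}}{\beta}\Big\}\ge\frac{\varepsilon_j^2}{\beta^2}.$$
So each record increases $\ln\det V_j$ by at least $\varepsilon_j^2/(2\beta^2)$. Since $\sigma\ge\varepsilon_J^2\ge1/(4T)$, the total increase is at most $d\ln(1+4d^4T^2)\le5dL$. ∎

**Theorem 1.** *Let $\rho=(1-\xi)(1-1/T)/d$ and $D=C\nu d(k+L)L^3$. On every instance, LevelNash satisfies*
$$v_t\ge\rho\mu_t\ \text{ for all }t,\qquad\sum_{t=1}^T(\sqrt{\mu_t}-\sqrt{v_t})^2\le D.$$

*Proof.* Let $G_t$ be the event that all levels are accurate in round $t$. It is determined by the earlier rounds and has probability at least $1-1/T$. Suppose that $G_t$ holds and agent $t$ stops at level $j$. We apply Lemma 3 in two cases.

- If $\sqrt a\ge48\varepsilon_j$, then $u_t=\langle y,\theta^*\rangle\ge a/2\ge\mu_t/d$. Also, $\sqrt{\mu_t}-\sqrt{u_t}\le(a-u_t)/\sqrt a\le24\varepsilon_j$.
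- Otherwise, $u_t\ge(1-\xi)\mu_t/d$ by Lemmas 1 and 2. Also, $\sqrt{\mu_t}-\sqrt{u_t}\le\sqrt a\le48\varepsilon_j$.

Taking expectations gives $v_t\ge\rho\mu_t$.

An agent who stops at level $j\le J$ is recorded with conditional probability at least $\xi$. By Lemma 5, the expected number of such agents is at most $10dL\beta^2/(\xi\varepsilon_j^2)$. Further, $T\varepsilon_{J+1}^2\le1$, and $u\mapsto(\sqrt{\mu_t}-\sqrt u)^2$ is convex and at most one on $[0,1]$. Hence
$$\sum_te_t^2\le\sum_t\mathbb E(\sqrt{\mu_t}-\sqrt{u_t})^2\le48^2\Big(\frac{10JdL\beta^2}{\xi}+1\Big)+1\le D.\qquad∎$$

In particular, by Cauchy–Schwarz, every group $S$ of agents has total regret $\sum_{t\in S}(\mu_t-v_t)\le2\sqrt{D\sum_{t\in S}\mu_t}$, whoever else is served.

### 3.3 Lower Bounds

Say that a vector $w$ *can be forced* at profile $\mu$ if there is a distribution over instances with profile $\mu$ under which, for every algorithm and every $t$, the average of $v_t$ is at most $w_t$. By Jensen's inequality, for every algorithm and every concave nondecreasing $W$, some instance then has $W(v)\le W(w)$.

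The next two lemmas show that both parts of Theorem 1 are tight. Write $D_0=\nu dk/(160\ln d)$.

**Lemma 6.** *Let $\mu\in(0,1]^T$ and $\Delta\in[0,1/2]^T$ satisfy $\sum_t\mu_t\Delta_t^2\le D_0$. Then $w_t=(1-\Delta_t/4)\mu_t$ can be forced.*

**Lemma 7.** *Let $\mu\in(0,1]^T$ and let $S$ be a set of agents. Then one can force $w_t=\big(\frac1d+\frac1\nu\sum_{i\in S}\mu_i\big)\mu_t$ for $t\in S$, with $w_t=\mu_t$ elsewhere.*

The proofs are deferred to Appendix B. Both lemmas hold even if the algorithm is given the profile and all the arm sets in advance.

### 3.4 Main Result

We first determine the logarithmic regret for every profile. For $z>0$, define
$$\Phi(\mu,z)=\inf_{s>0}\Big\{\sum_t\min\Big\{1,\frac s{\mu_t}\Big\}+\frac zs\Big\}.$$
Rescaling $s$ shows that $\Phi(\mu,cz)\le\sqrt c\,\Phi(\mu,z)$ for $c\ge1$. So the two bounds below match up to logarithmic factors.

**Theorem 2.** *Fix any $\mu\in(0,1]^T$. On every instance with profile $\mu$, LevelNash has $\mathrm{LR}\le4\ln(4d)\,\Phi(\mu,D)$. For every algorithm, some instance with profile $\mu$ has $\mathrm{LR}\ge\Phi(\mu,D_0)/16$.*

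*Proof.* Let $y_t=e_t/\sqrt{\mu_t}\in[0,1-\sqrt\rho]$. The function $-2\ln(1-y)$ is convex, and $1/(4d)\le\rho\le1/2$. Thus
$$\ln\frac{\mu_t}{v_t}=-2\ln(1-y_t)\le\ln(1/\rho)\min\{1,4y_t\}.\tag{6}$$
For every $s>0$ we have $y_t\le\min\{1,s/\mu_t\}+\mu_ty_t^2/s$. Summing and applying Theorem 1 gives the upper bound.

For the lower bound, if $\sum_t\mu_t\le D_0$, take $\Delta_t=1/2$ and note that $\Phi(\mu,D_0)\le T$. Otherwise, choose $s$ with $\sum_t\mu_t\min\{1,s/\mu_t\}^2=D_0$ and take $\Delta_t=\frac12\min\{1,s/\mu_t\}$. Then $D_0/s\le2\sum_t\Delta_t$. In both cases $\Phi(\mu,D_0)\le4\sum_t\Delta_t$, and Lemma 6 gives an instance with $\mathrm{LR}\ge\sum_t\Delta_t/4$. ∎

Since $\Phi(\mu,D)\le2\sqrt{D\sum_t1/\mu_t}$, identical agents have Nash regret $\widetilde O(\sqrt{\nu dk/T})$. Up to logarithmic factors, this recovers both the finite-arm rate of [SPB23] and the $d/\sqrt T$ rate conjectured there and obtained in [SPR26].

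Intermediate rates also occur. For fixed $b>0$, the profile $\mu_t=(t/T)^{1/b}$ has optimal Nash regret $\widetilde\Theta\big((\nu dk/T)^{\min\{b/(b+1),1/2\}}\big)$ when $T\ge\nu dk$.

We now take the worst case over profiles.

**Theorem 3.** *The following hold, and LevelNash attains all the upper bounds simultaneously.*

1. *If $0<p\le1$ and $T\ge\nu dk$, then $\mathrm R_p^*=\widetilde\Theta\big((\nu dk/T)^{\min\{p,1/2\}}\big)$.*
2. *If $T\to\infty$ and $\ln(\nu d)=o(\ln T)$, then*
$$\mathrm R_0^*=(1+o(1))\frac{\ln d}{e\ln T}.$$
3. *If $p<0$, $d$ and $\nu$ are fixed and $T\to\infty$, then*
$$\mathrm R_p^*\to\Gamma_p(d):=\max_{A\ge0}\big\{(1+A)^{1/p}-(1+Ad^{-p})^{1/p}\big\}>0.$$

For example, the harmonic mean has $\Gamma_{-1}(d)=(\sqrt d-1)/(\sqrt d+1)$.

*Proof.* Let $\tau=D/T$. Theorem 1 gives $\frac1T\sum_te_t\le\sqrt\tau$.

*Part 1.* The upper bound is (2). For the lower bound when $p\ge1/2$, apply Lemma 6 with $\mu_t=1$ and $\Delta_t=\frac12\sqrt{D_0/T}$.

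When $p<1/2$, give $\lfloor T/2\rfloor$ agents $(\mu_t,\Delta_t)=(D_0/T,1/2)$, and give the others $(1,0)$. Passing from $\mu$ to the forced vector lowers the average of the $p$-th powers by at least $\frac13(1-(7/8)^p)(D_0/T)^p$. This average stays in $[1/2,1]$, where the derivative of $z^{1/p}$ is bounded below in terms of $p$.

*Part 2.* Let $s=\tau\ln^4T=T^{-1+o(1)}$, and let $\alpha$ be the fraction of agents with $\mu_t\le s$. By (6),
$$\frac{\mathrm{LR}}T\le\ln(1/\rho)\big(\alpha+4\sqrt{\tau/s}\big).$$
These agents also lower the benchmark, since $W_0(\mu)\le s^\alpha$. Using (1) and $\alpha s^\alpha\le1/(e\ln(1/s))$, we obtain
$$\mathrm R_0\le\ln(1/\rho)\Big(\frac1{e\ln(1/s)}+\frac4{\ln^2T}\Big)=(1+o(1))\frac{\ln d}{e\ln T}.$$

For the lower bound, let $S$ consist of $\alpha T=\lceil T/\ln T\rceil$ agents with $\mu_t=1/(dT)$, and let the others have $\mu_t=1$. Lemma 7 gives
$$\mathrm R_0^*\ge(dT)^{-\alpha}\Big(1-\Big(\frac{1+\alpha}d\Big)^{\alpha}\Big)=(1+o(1))\frac{\ln d}{e\ln T}.$$

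*Part 3.* Write $q=-p$ and $s=1/\ln T$. Define
$$A=\frac1T\sum_{t:\mu_t\le s}(\mu_t^{-q}-1),\qquad B=\frac1T\sum_t\mu_t^{-q}-A\ge1,\qquad d_T=\frac1{\rho(1-s^q)^{1/q}}.$$
If $\mu_t\le s$, then $v_t^{-q}\le\rho^{-q}\mu_t^{-q}\le d_T^q(\mu_t^{-q}-1)$. If $\mu_t>s$, then $v_t^{-q}-\mu_t^{-q}\le2q(\rho s)^{-q-1/2}e_t$, and these errors average to $o(1)$. Hence $\frac1T\sum_tv_t^{-q}\le B+d_T^qA+o(1)$.

The function $z^{-1/q}$ is Lipschitz on $[1,\infty)$, so
$$\mathrm R_p\le(B+A)^{-1/q}-(B+d_T^qA)^{-1/q}+o(1)\le B^{-1/q}\,\Gamma_p(d_T)+o(1).$$
Here $B\ge1$, $d_T\to d$, and $\Gamma_p(d_T)\le\Gamma_p(d)+1-d/d_T$. This proves the upper bound.

For the lower bound, take the maximizing $A$ in the definition of $\Gamma_p(d)$. Apply Lemma 7 with $S=\{1\}$, $\mu_1=(AT)^{-1/q}$, and $\mu_t=1$ for $t>1$. ∎

**Computational Efficiency of LevelNash.** For finite arm sets, a round requires $O(\log T)$ least squares evaluations per arm and one optimal design. A design with $(1+\xi)d$ in place of $d$ can be computed in polynomial time [Tod16]. Using it changes $\rho$ only by the factor $1+\xi$.

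## 4 Extension to General Reward Classes

Now let agent $t$ have a context $c_t$ and a finite arm set $\mathcal X_t\subset\mathbb R^d$. The mean of arm $x$ is $f_t(x)=\langle x,g^*(c_t)\rangle$, where $g^*$ is an unknown member of a known class $\mathcal G$. Every member of $\mathcal G$ gives means in $[0,1]$. Taking $\mathcal X_t$ to be the standard basis yields the usual realizable contextual bandit with $d$ arms.

The algorithm accesses $\mathcal G$ through an oracle, which predicts a linear function $\widehat f_t:\mathcal X_t\to[0,1]$ before each pull. If the arm is then drawn from $\pi_t$, let
$$H_t=\mathbb E_{x\sim\pi_t}\Big(\sqrt{f_t(x)}-\sqrt{\widehat f_t(x)}\Big)^2.$$
The oracle has *error* $\mathcal E\ge1$ if $\mathbb E(\sum_tH_t)^2\le\mathcal E^2$ for every algorithm.

**Lemma 8.** *Every finite class has an oracle with error $3\nu\ln(e|\mathcal G|)$.*

> **Algorithm 2: OracleNash**
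>
> In round $t$, obtain $\widehat f_t$, let $\widehat\mu_t=\max_x\widehat f_t(x)$, and compute a target rate $\widetilde\delta_t\in(0,\infty]$, specified below.
>
> 1. If $\widetilde\delta_t>1/32$, set $\delta_t=1$ and let $\pi_t$ be the optimal design of $\mathcal X_t$.
> 2. Otherwise, set $\delta_t=\widetilde\delta_t$ and let $\pi_t$ maximize the concave function $\ln\det U(\pi)+\frac d{\delta_t\widehat\mu_t}\mathbb E_\pi\widehat f_t$.
> 3. Pull $x_t\sim\pi_t$ and pass $(x_t,r_t)$ to the oracle.

**Theorem 4.** *Suppose the oracle has error $\mathcal E$.*

1. *With $\widetilde\delta_t=\tau_t/\widehat\mu_t$ and $\tau_t=d\mathcal E/(1+\sum_{i<t}\delta_i)$, we have $\mathrm{LR}\le C\ln d\cdot\Phi(\mu,d\mathcal E)$.*
2. *With $\widetilde\delta_t=\sqrt{d\mathcal E/(T\widehat\mu_t)}$, we have $\mathrm R_p\le\frac Cp(d\mathcal E/T)^{\min\{p,1/2\}}$ for all $0<p\le1$.*

**Theorem 5.** *Let $M=T/(\nu d\ln N)$ and $\lambda=\ln M/\ln d$. Suppose that $M\to\infty$, that $\ln N/\ln^2d\to\infty$, and that $\lambda$ is bounded away from zero. Then the largest minimax Nash regret over classes of size $N$ is*
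$$(1+o(1))\,\Psi(\lambda),\qquad\text{where }\ \Psi(\lambda)=\frac{\lambda^\lambda}{(\lambda+1)^{\lambda+1}}.$$
*OracleNash attains the upper bound. The lower bound holds for contextual bandits with $d$ arms.*

For instance, after $T=\nu d^2\ln N$ rounds the average regret can be made $O(1/\sqrt d)$, while the minimax Nash regret tends to $1/4$. The proofs for this section appear in Appendix C.

## 5 Conclusion and Future Work

Once agents differ, the learning rate depends on how strongly the welfare function favors the worst off. Nash welfare is the most egalitarian $p$-mean that can be learned for all populations, and its worst-case rate is logarithmic.

Some gaps remain. Theorem 2 and the first part of Theorem 3 are tight only up to logarithmic factors. For linear rewards, we do not know the exact constant when $T$ is a fixed power of $d$. It would also be interesting to find the corresponding thresholds for contextual Markov decision processes.

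## Appendix A: Proof of the Concentration Bound

*Proof of Lemma 4.* Give each level its own independent source of reward noise, with one more source for unrecorded pulls. This does not change the law of the execution, because the level and the arm are chosen before the reward is drawn.

By induction on levels and rounds, the rounds, arms and weights recorded at level $j$ are determined by the algorithm's coins and the sources $1,\dots,j-1$. Indeed, whether an agent enters level $j$, and her values of $\mathcal A$ and $a$, depend only on lower levels. Whether she stops there depends on $V_j$ but not on $b_j$.

Condition on the coins and those sources, and suppose that levels $1,\dots,j-1$ are accurate in all rounds. Fix a round. The records $(y_i,\sigma_i)$ made so far at level $j$ are now fixed, and their rewards $r_i$ are independent. By Lemma 3, their means satisfy $m_i\le\sigma_i$.

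Write $V=V_j$, and fix $x$ with $\|x\|_{V^{-1}}=1$. With $c_i=x^\top V^{-1}y_i/\sigma_i$, we have
$$\langle x,\widehat\theta_j-\theta^*\rangle=\sum_ic_i(r_i-m_i)-d^{-2}x^\top V^{-1}\theta^*.$$
The last term is at most one in absolute value. Since $V_j$ only grows, the choice of $\sigma_i$ gives $|c_i|\le\|y_i\|_{V^{-1}}/\sigma_i\le1/\beta$. Moreover,
$$\sum_ic_i^2m_i\le x^\top V^{-1}\Big(\sum_i\frac{y_iy_i^\top}{\sigma_i}\Big)V^{-1}x\le1.$$
Apply (4) with $\zeta=\pm c_i\sqrt{\ell/\nu}$, followed by Markov's inequality. Except with probability $2e^{-\ell}$,
$$|\langle x,\widehat\theta_j-\theta^*\rangle|\le2\sqrt{\nu\ell}+1\le\beta/2.$$

If $K\le5^d$, take a union bound over the normalized arms. Otherwise, take it over a $\frac12$-net of the unit sphere of $\|\cdot\|_{V^{-1}}$ with at most $5^d$ points. The bound then extends to the whole sphere at the cost of a factor two.

A union bound over rounds shows that $j$ is the lowest level that is ever inaccurate with probability at most $1/(JT)$. Summing over $j$ completes the proof. ∎

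## Appendix B: Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Let $m=\min\{\lfloor d/2\rfloor,\lfloor\ln K/\ln d\rfloor\}$ and $n=\lfloor d/m\rfloor\ge2$. Then $n^m\le K$, $m\ge k/(5\ln d)$ and $mn\ge d/2$. Hence $D_0\le\nu m^2n/16$.

Use $m$ blocks of $n$ coordinates. In each block, $\theta^*$ has a single entry equal to one, at an independent uniform position, and its other entries are zero. An arm of agent $t$ selects one position in each block. It has entry $\mu_t/m$ at the selected positions and $(1-\Delta_t)\mu_t/m$ at the other positions of the blocks.

If a fraction $\phi$ of its selections are wrong, the arm has mean $\mu_t(1-\Delta_t\phi)\ge\mu_t/2$. In particular, the profile is $\mu$.

Fix a block, and condition on the other blocks of $\theta^*$. Let $P_i$ be the law of the execution when position $i$ is correct. Let $P_0$ be the law when the selection in this block always counts as wrong. Write $z_t$ for the selection made in round $t$. The chain rule gives
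$$\frac1n\sum_{i=1}^n\mathrm{KL}(P_0\|P_i)\le\frac1n\sum_{i,t}P_0(z_t=i)\frac{(\mu_t\Delta_t/m)^2}{\nu\mu_t/2}\le\frac{2D_0}{\nu m^2n}\le\frac18.$$
By Pinsker's and Jensen's inequalities, $\frac1n\sum_iP_i(z_t=i)\le\frac1n+\frac14\le\frac34$ for every $t$. So the expected fraction of wrong selections is at least $1/4$ in every round. ∎

*Proof of Lemma 7.* Let $\theta^*$ be a uniformly random standard basis vector. An agent $t\in S$ has the $d$ basis vectors, scaled by $\mu_t$, as her arms. Every other agent has the single arm $\mu_t(1,\dots,1)$.

Consider a modified execution in which all agents in $S$ observe reward zero. It is independent of $\theta^*$, so each of them receives the correct arm with probability $1/d$. The real execution can be coupled to agree with it unless some agent in $S$ observes a nonzero reward. That event has probability at most $\sum_{i\in S}\mu_i/\nu$. ∎

## Appendix C: Regret Analysis of Algorithm 2

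### C.1 Supporting Lemmas

*Proof of Lemma 8.* Let $\Lambda(z,r)=z^{r/(2\nu)}e^{-z/(2\nu)}$, with $0^0=1$. Give each $g\in\mathcal G$ a probability $w_t(g)$ proportional to $\prod_{i<t}\Lambda(\langle x_i,g(c_i)\rangle,r_i)$. Predict $\widehat f_t(x)=\sum_gw_t(g)\langle x,g(c_t)\rangle$.

Let $r$ have mean $m$, and let $z,m\in[0,1]$. Inequality (3) with $\zeta=\ln(z/m)/(2\nu)$ gives
$$\mathbb E\frac{\Lambda(z,r)}{\Lambda(m,r)}\le\exp\Big(-\frac{(\sqrt z-\sqrt m)^2}{2\nu}\Big)\le1-\frac{(\sqrt z-\sqrt m)^2}{3\nu}.$$
The case $z=0$ follows by a limit. The case $m=0$ holds because then $r=0$ almost surely.

Let $Z_t=\sum_gw_t(g)\Lambda(\langle x_t,g(c_t)\rangle,r_t)/\Lambda(f_t(x_t),r_t)$. By convexity of $(\sqrt z-\sqrt m)^2$ in $z$, its conditional expectation is at most $e^{-H_t/(3\nu)}$. Thus $\mathbb E\prod_tZ_te^{H_t/(3\nu)}\le1$.

The product $\prod_tZ_t$ telescopes, and the term of $g^*$ shows that it is at least $1/|\mathcal G|$. Hence $\mathbb E\exp(\sum_tH_t/(3\nu))\le|\mathcal G|$. The lemma follows from Jensen's inequality, since $\ln^2(ez)$ is concave for $z\ge1$. ∎

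The next lemma concerns a single round, whose index we omit.

**Lemma 9.** *(i) If $\mu>4\widehat\mu$, then $\delta\mu\le8dH$. (ii) If $\delta=1$, then $\ln(\mu/u)\le\ln d$. Otherwise,*
$$\ln\frac\mu u\le16\delta+\frac{64dH}{\delta\widehat\mu}.$$

*Proof.* Write $\|x\|=\|x\|_{U(\pi)^{-1}}$, $\widehat u=\mathbb E_\pi\widehat f$ and $Q=\mathbb E_\pi(f-\widehat f)^2$. Note that $Q\le(\sqrt\mu+\sqrt{\widehat\mu})^2H$. Let $x^*$ be an optimal arm.

When $\delta<1$, put $\gamma=d/(\delta\widehat\mu)$. First-order optimality of $\pi$ in the direction of any arm $x$ gives
$$\|x\|^2+\gamma\widehat f(x)\le d+\gamma\widehat u.\tag{7}$$
Consequently $\widehat u\ge(1-\delta)\widehat\mu$ and $\|x\|^2\le2d/\delta$. The latter bound also holds when $\delta=1$.

For (i), Cauchy–Schwarz gives $(3\mu/4)^2\le\|x^*\|^2Q\le\frac{2d}\delta\cdot\frac{9\mu}4H$.

For (ii), the case $\delta=1$ is Lemma 2. Otherwise, let $Z=dH/(\delta\widehat\mu)$ and consider three cases.

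*Case $u<\widehat\mu/8$.* The triangle inequality in $L^2(\pi)$ gives $H\ge(\sqrt{\widehat u}-\sqrt u)^2\ge\widehat\mu/8$. By Lemma 2, $\mu/u\le2d/\delta\le16Z$.

*Case $u\ge\widehat\mu/8$ and $\mu>4\widehat\mu$.* Part (i) gives $\mu/u\le64Z$.

*Case $u\ge\widehat\mu/8$ and $\mu\le4\widehat\mu$.* By the AM–GM inequality and (7),
$$\mu-u\le\|x^*\|\sqrt Q+\big(\widehat f(x^*)-\widehat u\big)+\sqrt Q\le\frac{d+1}\gamma+\frac{\gamma Q}2\le\Big(2\delta+\frac92Z\Big)\widehat\mu.$$
Hence $\ln(\mu/u)\le(\mu-u)/u\le16\delta+36Z$. ∎

Suppose now that the target rates have the form $\widetilde\delta_t=\tau_t/\widehat\mu_t$. Then Lemma 9 yields
$$\ln\frac{\mu_t}{u_t}\le\min\{1,24\delta_t\}\ln d+\frac{64dH_t}{\tau_t},\qquad\delta_t\le\frac{128\tau_t+8dH_t}{\mu_t}.\tag{8}$$
The first inequality uses $16\delta_t\le\min\{1,24\delta_t\}\ln2$ for $\delta_t\le1/32$. The second uses $\delta_t\le32\tau_t/\widehat\mu_t$ if $\mu_t\le4\widehat\mu_t$, and part (i) otherwise. Also, $\mathrm{LR}\le\sum_t\mathbb E\ln(\mu_t/u_t)$ by Jensen's inequality.

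### C.2 Proof of Theorem 4

*Part 1.* Let $S=\sum_t\delta_t$ and $Y=\sum_tH_t/\mathcal E$, so that $\mathbb EY^2\le1$. Write $\Phi=\Phi(\mu,d\mathcal E)$ and note that $\Phi\ge1$.

Fix $s>0$. By the definition of $\tau_t$, the rounds with $\tau_t>s$ contribute at most $d\mathcal E/s$ to $S$. In the other rounds, use $\delta_t\le1$ if $\mu_t\le s$, and use (8) otherwise. This gives
$$S\le128\sum_t\min\{1,s/\mu_t\}+(1+8Y)\frac{d\mathcal E}s.$$
Hence $S\le(128+8Y)\Phi$. Since $1/\tau_t\le(1+S)/(d\mathcal E)$, inequality (8) implies
$$\mathrm{LR}\le\mathbb E\big[24S\ln d+64Y(1+S)\big]\le C\ln d\cdot\Phi.$$

*Part 2.* Let $\tau=d\mathcal E/T$. We claim that in every round
$$\sqrt\mu-\sqrt u\le64\sqrt\tau+64dH/\sqrt\tau.$$
There are four cases.

- If $\mu>4\widehat\mu$ and $\delta=1$, then Lemma 9(i) gives $\sqrt\mu\le\sqrt\tau+\mu/\sqrt\tau\le\sqrt\tau+8dH/\sqrt\tau$.
- If $\mu>4\widehat\mu$ and $\delta<1$, then $\delta>2\sqrt{\tau/\mu}$. Lemma 9(i) gives $\sqrt\mu\le4dH/\sqrt\tau$.
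- If $\mu\le4\widehat\mu$ and $\delta=1$, then $\sqrt\mu\le2\sqrt{\widehat\mu}\le64\sqrt\tau$.
- Otherwise, Lemma 9(ii) gives $\sqrt\mu-\sqrt u\le\frac{\sqrt\mu}2\ln(\mu/u)\le16\sqrt\tau+64dH/\sqrt\tau$.

Since $\sqrt{v_t}\ge\mathbb E\sqrt{u_t}$, we obtain $\frac1T\sum_te_t\le128\sqrt\tau$. Now apply (2). ∎

### C.3 Proof of Theorem 5

Note that $\Psi(\lambda)=\max_{0\le z\le1}z^\lambda(1-z)\ge1/(e(\lambda+1))$. The derivative of $\ln\Psi$ with respect to $\ln\lambda$ lies in $[-1,0]$. Hence $\Psi((1+o(1))\lambda)=(1+o(1))\Psi(\lambda)$, uniformly in $\lambda$.

*Upper bound.* Use the oracle of Lemma 8, so that $d\mathcal E/T=O(1/M)$. Take $\widetilde\delta_t=\tau/\widehat\mu_t$ with $\tau=\ln^2M/M$. Let $s=\ln^4M/M$, and let $\alpha$ be the fraction of agents with $\mu_t\le s$.

In (8), bound the minimum by one for these agents and by $24\delta_t$ for the others. This gives
$$\frac{\mathrm{LR}}T\le\alpha\ln d+O\Big(\frac{\ln d}{\ln^2M}\Big).$$
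By (1) and $W_0(\mu)\le s^\alpha$,
$$\mathrm R_0\le s^\alpha(1-d^{-\alpha})+O\Big(\frac1{\lambda\ln M}\Big)\le\Psi\Big(\frac{\ln(1/s)}{\ln d}\Big)+o(\Psi(\lambda))=(1+o(1))\Psi(\lambda).$$

*Lower bound.* Set
$$n_0=\frac{\ln N}{4\ln d},\qquad y=\frac{dn_0}{20T},\qquad\varepsilon=\nu y=\frac1{80M\ln d}.$$
There are $d$ arms and $N$ reward functions. At one special context, all arms have mean one under every function. Every other context is a vector $c\in\{1,\dots,d\}^N$. At such a context, function $i$ gives mean $\varepsilon$ to arm $c_i$ and zero to the other arms.

Draw the true index uniformly. Give the first $\alpha T$ agents independent uniform vectors $c$, and give the rest the special context. We show that each of the first $\alpha T$ agents receives her correct arm with probability at most $(1+o(1))/d$.

Consider a history of at most $\alpha T$ rounds, with total reward $\nu n$. Let $P_i$ be its likelihood under function $i$, and let $\overline P$ be the average of the $P_i$. Let $Q$ be its likelihood when every reward is $\nu\cdot\mathrm{Poisson}(y/d)$, regardless of the arm. Comparing the Poisson probabilities round by round gives
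$$P_i/Q\le d^ne^{Ty/d}=d^ne^{n_0/20}.$$

Call the history *typical* if all its prefixes satisfy $n\le n_0$ and $Q/\overline P\le N^{1/4}$. After a typical history, the posterior probabilities satisfy $w_i=P_i/(N\overline P)\le N^{-1/4}$.

The next context $c$ is independent of the history and the true index. Given $c$, arm $a$ is correct with probability $\sum_iw_i\mathbf 1\{c_i=a\}$. As a function of $c$, this has mean $1/d$ and variance at most $N^{-1/4}/d$. We bound the largest of the $d$ deviations by their Euclidean norm. So the next pull is correct with conditional probability at most $1/d+N^{-1/8}$, which is eventually at most $2/d$.

It remains to bound the probability of an atypical history. The ratio $Q/\overline P$ is a non-negative supermartingale under $\overline P$, so it ever exceeds $N^{1/4}$ with probability at most $N^{-1/4}$. Next, stop the process at the first atypical history. Since $y\le1$, the stopped count satisfies
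$$\mathbb Ee^{n}\le\Big(1+\frac2d\big(e^{(e-1)y}-1\big)\Big)^T\le e^{10Ty/d}=e^{n_0/2}.$$
Thus it exceeds $n_0$ with probability at most $e^{-n_0/2}$. Altogether, each of the first $\alpha T$ agents is served correctly with probability at most
$$\frac1d+N^{-1/8}+N^{-1/4}+e^{-n_0/2}=\frac{1+o(1)}d,$$
where we used $\ln N/\ln^2d\to\infty$.

All these instances have the same profile. By concavity of $W_0$, one of them has
$$\mathrm R_0\ge\varepsilon^\alpha\Big(1-\Big(\frac{1+o(1)}d\Big)^\alpha\Big).$$
Choose $\alpha=\ln(1+1/\lambda)/\ln d=\Theta(1/\ln M)$. Then $\alpha\to0$ and $\alpha T\to\infty$, so rounding $\alpha T$ changes $\alpha$ only by a factor $1+o(1)$. Since $\ln(1/\varepsilon)=(1+o(1))\ln M$, the right-hand side equals
$$(1+o(1))\Big(\frac\lambda{\lambda+1}\Big)^\lambda\frac1{\lambda+1}=(1+o(1))\Psi(\lambda).\qquad∎$$
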